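\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Next}{{\circ}}
\newcommand{\previous}{{\bullet}}
\newcommand{\wnext}{\widehat{\circ}}
\newcommand{\always}{\square}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\release}{\mathbin{\mathsf{R}}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\trigger}{\mathbin{\mathsf{T}}}
\newcommand{\finally}{\mathsf{F}}

\newcommand{\HT}{\ensuremath{\mathrm{HT}}}
\newcommand{\THT}{\ensuremath{\mathrm{THT}}}
\newcommand{\THTf}{\ensuremath{\mathrm{THT}_{\!f}}}
\newcommand{\TEL}{\ensuremath{\mathrm{TEL}}}
\newcommand{\TELf}{\ensuremath{\mathrm{TEL}_{f}}}
\newcommand{\At}{\mathcal{A}}
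\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\eqdef}{\stackrel{\mathit{def}}{=}}

\title{A Short Proof of the Normal Form for\\
Temporal Answer Set Programming on Finite Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the normal form theorem of
Cabalar, Kaminski, Schaub, and Schuhmann:
on finite traces, every temporal formula is strongly equivalent, modulo auxiliary atoms,
to a temporal logic program.
Earlier proofs define the auxiliary atoms by double implications,
verify these connective by connective, and then unfold them into rules.
We obtain the rules directly from the semantics.
The truth values of subformulas can be checked two time points at a time,
and a single rule schema forbids each pattern that fails the check.
The proof takes two short lemmas and needs no equivalence transformations.
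The resulting program has linear size, although the constant factor is large.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Dynamic domains are conveniently described by nested temporal formulas,
whereas solvers for Answer Set Programming (ASP) work with rules.
Temporal Equilibrium Logic \citep[\TEL;][]{aguado13} gives such formulas a stable model semantics,
based on the logic of Here and There (\HT).
For its finite-trace variant \TELf,
the passage from formulas to rules is provided by the normal form theorem of
\citet[Theorem~2]{cabalar18}.
It says that, once auxiliary atoms are admitted, three kinds of rules are enough:
rules about the first state, about two consecutive states, and about the last state.

The proofs of this theorem and its relatives that we know of follow a common plan,
used earlier for propositional theories \citep{cabalar05} and for infinite traces \citep{cabalar10}.
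As in the reduction of \citet{tseitin68}, each subformula receives a label.
A table then supplies, for each connective, double implications that define the label.
One shows, by cases, that the intended labeling satisfies these definitions,
and again by cases that no other labeling does.
Since the definitions are not yet rules, a second phase unfolds them by \HT-equivalences.
This plan is retained in the survey of \citet{aguado23}
and in the extensions to dynamic \citep{cabalar20} and metric formulas \citep{dieguez26}.
Its most economical versions calculate with three truth values
and delegate the unfolding to the result of \citet{ferraris07}
that propositional theories are strongly equivalent to logic programs.

We keep the labels but drop the double implications.
Whether a trace is correctly labeled can be seen from its \emph{windows},
that is, from the truth values of a few atoms at two adjacent time points.
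So we write one rule against each wrong window.
Such a rule may exclude more than intended,
because it also inspects the ``there'' part of a trace.
But the ``there'' part of a correctly labeled trace is again correctly labeled,
and so no correct trace is lost.

This shortens the argument in three ways.
First, there is no intermediate theory to design, verify, and unfold.
Second, one rule schema serves all connectives, including nested implications;
all we use about a connective is which values it depends on.
Finally, soundness and completeness come from a single chain of equivalences,
and the identity that closes this chain also yields the preservation of stable models.

Several ingredients are borrowed.
Besides Tseitin's labels, we use G\"odel's three truth values,
brought to the temporal setting by \citet{cabalar10}.
Our rule schema is a temporal variant of the countermodel rule of \citet[Section~4]{ferraris07},
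the closest precursor of our argument.
Checking the values of subformulas on adjacent states is standard in classical temporal logic
\citep{vardi86},
and windows are familiar from the proof of the Cook--Levin theorem \citep{sipser97}.
No result of these works is assumed below.

We recall the logic in Section~\ref{sec:logic},
state and prove the theorem in Section~\ref{sec:programs},
and discuss what is gained and lost in Section~\ref{sec:discussion}.

\section{Temporal Equilibrium Logic on Finite Traces}\label{sec:logic}

Syntax and semantics are those of \citet{cabalar18}, restricted to finite traces.
The \emph{formulas} over a set $\At$ of atoms, the \emph{alphabet}, are built from
atoms and $\bot$ with $\wedge,\vee,\to$,
the \emph{past} connectives $\previous,\since,\trigger$ (previous, since, trigger),
and the \emph{future} connectives $\Next,\until,\release$ (next, until, release).
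A \emph{theory} is a set of formulas.
We abbreviate
\[
\neg\varphi\eqdef\varphi\to\bot,\quad
\top\eqdef\neg\bot,\quad
\always\varphi\eqdef\bot\release\varphi,\quad
\finally\eqdef\neg\Next\top,\quad
\wnext\varphi\eqdef\Next\varphi\vee\finally,
\]
and write $i=j..k$ for $j\leq i\leq k$.

An \emph{\HT-trace} over $\At$ of length $\lambda\in\mathbb{N}$, here simply a \emph{trace},
is a sequence $\M=\langle H_k,T_k\rangle_{k=0}^{\lambda}$ with $H_k\subseteq T_k\subseteq\At$.
Its \emph{time points} are $0,\dots,\lambda$,
and its ``there'' part is the trace $\M^t\eqdef\langle T_k,T_k\rangle_{k=0}^{\lambda}$.
A trace over a larger alphabet is \emph{restricted} to $\At$ by intersecting all its sets with $\At$.

\begin{definition}[Satisfaction]\label{def:satisfaction}
For a trace $\M$ as above and $k=0..\lambda$, we let $\M,k\not\models\bot$ and
\begin{enumerate}\itemsep0pt
\item $\M,k\models a$ iff $a\in H_k$, for $a\in\At$;
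\item $\M,k\models\alpha\wedge\beta$ iff $\M,k\models\alpha$ and $\M,k\models\beta$;
\item $\M,k\models\alpha\vee\beta$ iff $\M,k\models\alpha$ or $\M,k\models\beta$;
\item $\M,k\models\alpha\to\beta$ iff $\M',k\models\alpha$ implies $\M',k\models\beta$,
      for both $\M'=\M$ and $\M'=\M^t$;
\item $\M,k\models\previous\alpha$ iff $k>0$ and $\M,k{-}1\models\alpha$;
\item $\M,k\models\alpha\since\beta$ iff for some $j=0..k$,
      $\M,j\models\beta$ and $\M,i\models\alpha$ for all $i=j{+}1..k$;
\item $\M,k\models\alpha\trigger\beta$ iff for all $j=0..k$,
      $\M,j\models\beta$ or $\M,i\models\alpha$ for some $i=j{+}1..k$;
\item $\M,k\models\Next\alpha$ iff $k<\lambda$ and $\M,k{+}1\models\alpha$;
\item $\M,k\models\alpha\until\beta$ iff for some $j=k..\lambda$,
      $\M,j\models\beta$ and $\M,i\models\alpha$ for all $i=k..j{-}1$;
\item $\M,k\models\alpha\release\beta$ iff for all $j=k..\lambda$,
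      $\M,j\models\beta$ or $\M,i\models\alpha$ for some $i=k..j{-}1$.
\end{enumerate}
\end{definition}

The resulting monotonic logic is called \THTf.
A trace $\M$ is a \emph{model} of a theory $\Gamma$ if $\M,0\models\gamma$ for all $\gamma\in\Gamma$,
and $\THT(\Gamma,\lambda)$ is the set of its models of length $\lambda$.

Satisfaction is \emph{persistent}: $\M,k\models\varphi$ implies $\M^t,k\models\varphi$.
Indeed, this holds for atoms and implications by definition,
and all other conditions are monotone in the subformulas.
Define the \emph{value} $\M(k,\varphi)\in\{0,1,2\}$ as the number of true statements among
``$\M,k\models\varphi$'' and ``$\M^t,k\models\varphi$''.
Then
\begin{equation}\label{eq:values}
\begin{aligned}
\M,k\models\varphi      &\quad\text{iff}\quad \M(k,\varphi)=2,\\
\M^t,k\models\varphi    &\quad\text{iff}\quad \M(k,\varphi)\neq 0,\\
\M,k\models\neg\varphi  &\quad\text{iff}\quad \M(k,\varphi)=0.
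\end{aligned}
\end{equation}
A trace amounts to an arbitrary choice of a value for each atom at each time point.

The usual minimality condition can be phrased in terms of the map $\M\mapsto\M^t$ alone.

\begin{definition}[Temporal equilibrium model]\label{def:equilibrium}
A model $\M$ of $\Gamma$ is a \emph{temporal equilibrium model} of $\Gamma$
if $\M^t=\M$ and no other model $\N$ of $\Gamma$ has $\N^t=\M$.
\end{definition}

In this case, $\langle T_k\rangle_{k=0}^{\lambda}$ is a \emph{temporal stable model} of $\Gamma$.
The temporal equilibrium models of length $\lambda$ form the set $\TEL(\Gamma,\lambda)$.

\section{Temporal Logic Programs}\label{sec:programs}

The target of the reduction is the following class of theories.

\begin{definition}[Temporal rule and program; \citealp{cabalar18}]\label{def:program}
\emph{Initial}, \emph{dynamic}, and \emph{final rules} have the respective forms
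\[
B\to A,\qquad \wnext\always(B\to A),\qquad \always(\finally\to(B\to A)),
\]
where the \emph{body} $B$ is a conjunction and the \emph{head} $A$ a disjunction of literals
(read as $\top$ and $\bot$, respectively, when empty).
The \emph{literals} are $a$ and $\neg a$ for atoms $a$ and,
in dynamic rules only, also $\previous a$ and $\neg\previous a$.
A set of such rules is a \emph{temporal logic program}.
\end{definition}

Let us say that an initial rule \emph{applies} at time point $0$,
a dynamic one at $1,\dots,\lambda$, and a final one at $\lambda$.
By Definition~\ref{def:satisfaction}, a trace $\M$ fails to be a model of a rule iff,
at some time point where the rule applies, $\M$ or $\M^t$ satisfies the body but not the head.

We can now state the result.

\begin{theorem}[Normal form]\label{thm:normalform}
For every formula $\varphi$ over $\At$,
there is a temporal logic program $P$ over an alphabet $\At^+\supseteq\At$ such that,
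for every theory $\Gamma$ over $\At$ and every finite length $\lambda$,
restriction to $\At$ is a bijection
\begin{enumerate}\itemsep0pt
\item[(i)]  from $\THT(P\cup\Gamma,\lambda)$ onto $\THT(\{\varphi\}\cup\Gamma,\lambda)$, and
\item[(ii)] from $\TEL(P\cup\Gamma,\lambda)$ onto $\TEL(\{\varphi\}\cup\Gamma,\lambda)$,
\end{enumerate}
where models of $P\cup\Gamma$ are taken over $\At^+$ and those of $\{\varphi\}\cup\Gamma$ over $\At$.
Program $P$ has size linear in that of $\varphi$ and is computable in polynomial time.
\end{theorem}

For $\Gamma=\emptyset$, item~(i) is the \THTf-equivalence modulo auxiliary atoms
asserted in Theorem~2 of \citet{cabalar18}.
Arbitrary $\Gamma$ and item~(ii) give the strong equivalence modulo auxiliary atoms
that they state along with it.

The first step of the proof is to see what a single rule can forbid.
For a trace $\N$ of length $\lambda$ and a finite set $W$ of atoms,
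let $\N_k|W$ be the map $a\mapsto\N(k,a)$ on $W$ if $k=0..\lambda$,
and the end marker $\#$ if $k=-1$ or $k=\lambda+1$.

\begin{definition}[Window and its rule]\label{def:window}
A \emph{window} over $W$ is a pair $w=(u,v)\neq(\#,\#)$
in which each component is a map $W\to\{0,1,2\}$ or $\#$.
It \emph{occurs} in $\N$ if $w=(\N_{k-1}|W,\;\N_k|W)$ for some $k=0..\lambda{+}1$.
Its rule $r_w$ has the following kind and, for all $a\in W$, the following literals:
\begin{center}
\begin{tabular}{lll}
if $u=\#$: & initial, & $a,\neg a$ read in $v$;\\
if $v=\#$: & final,   & $a,\neg a$ read in $u$;\\
otherwise: & dynamic, & $\previous a,\neg\previous a$ read in $u$, and $a,\neg a$ read in $v$.
\end{tabular}
\end{center}
The body consists of the unnegated literals whose atom is read as $2$
and the negated ones whose atom is read as $0$.
All the other listed literals form the head.
\end{definition}

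For instance, over $W=\{a\}$, the window $(a\mapsto2,\;a\mapsto1)$ has the rule
$\wnext\always(\previous a\to\neg\previous a\vee a\vee\neg a)$,
and $(\#,\;a\mapsto 2)$ has the rule $a\to\neg a$.
The latter excludes the initial value $2$ for $a$, but also the initial value $1$.
The next lemma describes this side effect exactly.

\begin{lemma}[Exclusion]\label{lem:exclusion}
A trace $\N$ is a model of $r_w$ iff $w$ occurs neither in $\N$ nor in $\N^t$.
\end{lemma}

\begin{proof}
By \eqref{eq:values}, an atom $a$ has value $2$, $1$, or $0$ according to whether,
of the literals $a$ and $\neg a$, only the first, neither, or only the second is satisfied.
At $k>0$, the literals $\previous a$ and $\neg\previous a$ describe the value at $k-1$ in the same way.
Hence $w$ occurs in a trace iff, at some time point where $r_w$ applies,
that trace satisfies every body literal and no head literal.
And $\N$ fails to be a model of $r_w$ iff this happens in $\N$ or in $\N^t$.
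\end{proof}

The second step is to see what has to be forbidden.
Fix $\varphi$, and obtain $\At^+$ by adding to $\At$ a new atom $\ell_\mu$,
the \emph{label} of $\mu$, for each non-atomic subformula $\mu$ of $\varphi$.
Here $\bot$ counts as non-atomic, and an atom $a\in\At$ is its own label, $\ell_a\eqdef a$.
Each trace $\M$ over $\At$ extends to a trace $\M^+$ over $\At^+$ by
\[
\M^+(k,\ell_\mu)\eqdef\M(k,\mu).
\]
We call the traces of the form $\M^+$ \emph{correct}.
Observe that
\begin{equation}\label{eq:commute}
(\M^+)^t=(\M^t)^+,
\end{equation}
since both sides give $\ell_\mu$ the value $2$ at $k$ if $\M^t,k\models\mu$, and $0$ otherwise.

For a non-atomic subformula $\mu$, let $V_\mu$ be the set of labels of its immediate subformulas
and let $W_\mu\eqdef V_\mu\cup\{\ell_\mu\}$.
Put $k'\eqdef k+1$ if the main connective of $\mu$ is a future one, and $k'\eqdef k-1$ otherwise.
For $\bot,\wedge,\vee,\to,\previous,\Next$,
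the condition for $\M,k\models\mu$ in Definition~\ref{def:satisfaction}
refers only to the immediate subformulas at $k$ or $k'$.
For the other connectives, separating $j=k$ from $j\neq k$ gives the usual expansions:
\begin{align*}
\mu\in\{\alpha\since\beta,\ \alpha\until\beta\}:&\quad
\M,k\models\mu \ \text{ iff }\ \M,k\models\beta\text{ or }
   (\M,k\models\alpha\text{ and }\M,k'\models\mu),\\
\mu\in\{\alpha\trigger\beta,\ \alpha\release\beta\}:&\quad
\M,k\models\mu \ \text{ iff }\ \M,k\models\beta\text{ and }
   (\M,k\models\alpha\text{ or }\M,k'\models\mu).
\end{align*}
If $k'$ is not a time point,
``$\M,k'\models\mu$'' counts as false in the first line and as true in the second.
Evaluating these conditions for $\M$ and for $\M^t$ by means of \eqref{eq:values},
and counting the positive answers, defines a function $f_\mu$ on truth values such that
every correct trace $\N=\M^+$ satisfies
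\begin{equation}\label{eq:step}
\N(k,\ell_\mu)=f_\mu(\N_k|V_\mu,\ \N_{k'}|W_\mu)\qquad\text{for }k=0..\lambda.
\end{equation}
Each $f_\mu$ is a finite table that depends only on the main connective of $\mu$
and the labels involved.
For instance, for $\mu=\alpha\until\beta$ the right-hand side is
$\max\{\N(k,\ell_\beta),\min\{\N(k,\ell_\alpha),\N(k{+}1,\ell_\mu)\}\}$ if $k<\lambda$,
and $\N(k,\ell_\beta)$ if $k=\lambda$.
The entries of these tables play no role in what follows.

\begin{lemma}[Locality]\label{lem:locality}
A finite trace $\N$ over $\At^+$ is correct iff
it satisfies \eqref{eq:step} for all non-atomic subformulas $\mu$ of $\varphi$.
\end{lemma}

\begin{proof}
We have just seen that correct traces do.
Conversely, let $\N$ satisfy \eqref{eq:step} and let $\M$ be its restriction to $\At$.
Then $\N$ and $\M^+$ agree on $\At$, and both satisfy \eqref{eq:step}.
List the pairs $(k,\ell_\mu)$ by increasing size of $\mu$ and, for fixed $\mu$,
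from $k=\lambda$ down to $0$ if $k'=k+1$, and from $k=0$ up to $\lambda$ otherwise.
The right-hand side of \eqref{eq:step} reads only atoms of $\At$ and earlier pairs.
So $\N=\M^+$, by induction along the list.
\end{proof}

Each instance of \eqref{eq:step} concerns a single window over $W_\mu$,
the one formed by $k$ and $k'$.
The translation forbids the windows that violate it.

\begin{definition}[Translation]\label{def:translation}
A window $(u,v)$ over $W_\mu$ is \emph{wrong} if
\begin{center}
\begin{tabular}{ll}
$u\neq\#$ and $u(\ell_\mu)\neq f_\mu(u|V_\mu,\,v)$, & when the main connective of $\mu$ is a future one;\\
$v\neq\#$ and $v(\ell_\mu)\neq f_\mu(v|V_\mu,\,u)$, & otherwise.
\end{tabular}
\end{center}
Let $D$ consist of the rules $r_w$ of all wrong windows $w$,
for all non-atomic subformulas $\mu$ of $\varphi$,
and let $P\eqdef D\cup\{\top\to\ell_\varphi\}$.
\end{definition}

As an example, take $\mu=\Next a$, whose value at the last time point must be $0$.
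The window $(u,\#)$ with $u(a)=0$ and $u(\ell_\mu)=2$ is thus wrong, and it contributes the final rule
$\always(\finally\to(\neg a\wedge\ell_\mu\to a\vee\neg\ell_\mu))$.

\begin{proof}[Proof of Theorem~\ref{thm:normalform}]
For every trace $\N$ over $\At^+$,
\begin{align*}
\N\text{ is a model of }D
&\quad\text{iff}\quad\text{no wrong window occurs in $\N$ or in $\N^t$}
   &&\text{by Lemma~\ref{lem:exclusion}}\\
&\quad\text{iff}\quad\text{$\N$ and $\N^t$ are both correct}
   &&\text{by Lemma~\ref{lem:locality}}\\
&\quad\text{iff}\quad\text{$\N$ is correct}
   &&\text{by \eqref{eq:commute}.}
\end{align*}
A correct trace $\M^+$ is a model of $\top\to\ell_\varphi$ iff $\M$ is a model of $\varphi$.
It is a model of $\Gamma$ iff $\M$ is, because $\Gamma$ mentions no new atom.
So the models of $P\cup\Gamma$ are exactly the traces $\M^+$
where $\M$ is a model of $\{\varphi\}\cup\Gamma$.
As $\M^+$ restricts to $\M$, this proves~(i).

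By \eqref{eq:commute}, this bijection commutes with $\M\mapsto\M^t$.
Definition~\ref{def:equilibrium} selects among the models by means of that map alone,
so (ii) follows.

Finally, $|W_\mu|\leq3$.
Hence each $\mu$ gives rise to fewer than $(3^3+1)^2$ windows,
each tested by one look-up in $f_\mu$ and contributing at most one rule with at most twelve literals.
This gives the bounds on size and time.
\end{proof}

\section{Discussion and conclusions}\label{sec:discussion}

We derived the normal form for \TELf{} from two properties of correctly labeled traces:
they can be recognized from their windows, and they are closed under $\N\mapsto\N^t$.
What remains of the earlier proofs are the labels, the expansions of the binary temporal connectives,
and the induction in Lemma~\ref{lem:locality}, which now distinguishes only the direction of time.
The table of double implications, its verification in both directions,
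and its unfolding into rules are replaced by Lemma~\ref{lem:exclusion} and identity~\eqref{eq:commute}.

Lemma~\ref{lem:exclusion} is the temporal counterpart of Proposition~1 of \citet{ferraris07}.
Their rule has only the literals of atoms with value $1$ in its head,
and they treat total and non-total interpretations separately.
Putting all remaining literals into the head does not change the countermodels,
but lets one read them off the definition of implication.
Also, \citet{cabalar20} appeal to that work to turn given defining formulas into rules,
whereas here the rules are applied to a set of traces for which no defining formula is ever written down.

The brevity has a price.
Definition~\ref{def:translation} yields up to $18\cdot28=504$ rules per subformula,
where hand-made tables need only a few.
Moreover, its dynamic rules have past literals in their heads,
so they are not present-centered in the sense of \citet{cabalar18}.
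For implementations, and for their separate result on past-future rules,
the original translation thus remains the appropriate one.
The restriction to finite traces is essential to our argument.
On an infinite trace where $a$ is always false,
equation~\eqref{eq:step} for $\top\until a$ is also satisfied by giving its label the constant value $2$,
and so Lemma~\ref{lem:locality} fails.

On finite traces, however, the argument does not depend on the particular stock of connectives.
Any further persistent connective of fixed arity that obeys an equation of the form~\eqref{eq:step}
is covered by the same rule schema and the same proof, with other constants in the size bound.

\end{document}
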